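\documentclass[twocolumn,showpacs,amsmath,amssymb]{revtex4}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{Measuring a Finite Vocabulary without Knowing the Writing Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
L\"u, Zhang and Zhou attribute the scaling laws of Chinese, Japanese and Korean characters to a rich-get-richer process on a vocabulary of finite size $V$. We ask whether $V$ can be read from a text when the rich-get-richer rule is unknown, and how early. We assume that unused characters share one constant weight and once-used characters share another. The odds that a once-used character is not repeated before the next new one then lie on a straight line that vanishes at $V$, whatever the other characters do. Suppose that the whole vocabulary initially weighs at least as much as one once-used character, and that $n\le V/2$ distinct characters have appeared, $M\gg1$ of them at least twice. The line then gives $1/V$ with an error of order $1/(n\sqrt M)$. For at most linear reinforcement, knowing the rule cannot improve this order. With the weights of L\"u \emph{et al.}, the number of distinct characters needed lies between $V^{2/3}$ and $V^{3/4}$, far below saturation. We also find the optimal variance in the linear stage ($1\ll M\ll n$) and in the logarithmic stage (with large initial weight). In the latter, estimators that are not told the rule come arbitrarily close to the best one that assumes their model exactly.
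\end{abstract}

\pacs{89.75.Da, 02.50.Tt}

\maketitle

Word statistics are usually summarized by Zipf's law for the ranked frequencies \cite{Zipf} and Heaps' law for the number of distinct words \cite{Heaps}, and both are often traced to the preferential reuse of frequent words \cite{Simon}. L\"u, Zhang and Zhou \cite{Lu} found that Chinese, Japanese and Korean characters behave differently. Their Zipf's plot is exponential, and the number of distinct characters passes through a linear, a logarithmic and a saturated stage. To account for this, they proposed a vocabulary of $V$ characters in which a character used $k$ times is chosen with weight $k+\varepsilon$.

That explanation has two ingredients, the finite vocabulary and the rule $k+\varepsilon$, and a slowdown in the arrival of new characters may come from either. Hoppe's urn \cite{Hoppe}, which has infinitely many characters, already gives the first two stages. The single books in Ref.~\cite{Lu} do not reach the third. It is therefore natural to ask whether a text can reveal $V$ before saturation to a reader who does not trust the rule.

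Estimating a vocabulary is an old problem \cite{Efron}. For the rule $k+\varepsilon$, estimators based on the frequency table were given by Keener \emph{et al.} \cite{Keener} and by Huillet and Paroissin \cite{Huillet}. For arbitrary character probabilities, Mao and Lindsay \cite{Mao} showed that only one-sided confidence intervals exist. The closest methods come from animal counting. Leslie and Davis \cite{Leslie} extrapolated a falling catch rate along a straight line, and the precision of such removal experiments is classical \cite{Moran,Zippin}. They require a measure of effort, which a text does not supply. Martingale estimating equations \cite{Becker,Lloyd} use recaptures in its place. In particular, Hwang, Chao and Yip \cite{Hwang} allowed an arbitrary time factor with a constant ratio of recapture to first-capture rates, which here means one weight for all used characters. We borrow the straight line and the martingale equations from these works. As far as we know, their large-sample theory concerns a specified response to capture and a fixed captured fraction of the population.

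Here the weights of all characters used twice or more are arbitrary, and the observed fraction may tend to zero. We obtain an estimator of $V$ with a finite-sample error bound. For at most linear rules, we show that it works as soon as any method can, including methods that know the rule. We also determine the optimal variances in the linear and logarithmic stages.

Let $\nu=1/V$, with $\nu=0$ for an infinite vocabulary. At each step a character is chosen with probability proportional to its weight. When $j$ distinct characters have appeared, the unused ones together have weight
\begin{equation}
\lambda_j=\lambda(1-\nu j).
\end{equation}
A character used exactly once, called a singleton, has weight 1. Every other character has a finite nonnegative weight that may depend in any way on the text so far. We call this dependence the \emph{rule}. A rule is \emph{at most linear} if a character used $k$ times never weighs more than $\Lambda k$, for a fixed $\Lambda\ge1$. Dividing the weights of Ref.~\cite{Lu} by $1+\varepsilon$ gives the special case
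\begin{equation}\label{lzz}
\lambda=aV,\quad f_k=k-a(k-1),\quad a=\frac{\varepsilon}{1+\varepsilon},
\end{equation}
where $f_k$ is the weight after $k$ uses. Hoppe's urn has $\nu=0$ and $f_k=k$.

The reader sees which positions carry the same character, and stops when the $n$th distinct character appears. We assume that this happens with probability one, as it does for all at most linear rules when $n\le V$. Below, $c$ and $C$ are positive constants that may change from line to line. They are absolute, except that in the proofs of results (iii) and (iv) they may depend on $\Lambda$ and on the integer $K$ introduced there.

The growth curve alone cannot answer our question. In model (\ref{lzz}), after $s$ steps with $j$ distinct characters, the used characters have total weight $w=(s+\varepsilon j)/(1+\varepsilon)$. Take an infinite vocabulary with the same $\lambda$. From the first repetition on, let its repeated characters make up the total $w/(1-j/V)$. The two sources then introduce a new character with the same probability for all $j<V$. Before the first repetition, their repetition probabilities differ by at most $j/V$ times that of the finite source. The two curves can thus be coupled until the $V$th character appears, except with probability $\E J/V$. Here $J$ is the number of characters before the first repetition, and $\E J\le\sum_{j\ge0}\prod_{i\le j}\lambda/(\lambda+i)\le C\sqrt\lambda$ for $\lambda\ge1$. As $\lambda\le V$, an infinite vocabulary reproduces all three stages up to an error $C/\sqrt V$.

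The missing information is in the singletons. Call the part of the text between the $j$th and the $(j+1)$th new character the $j$th \emph{interval}, and let $\F_j$ be the history at its start. Let $H_j$ be the number of singletons at that moment. Of these, $D_j$ are used again within the interval and $S_j=H_j-D_j$ are not, so $H_1=1$ and $H_{j+1}=S_j+1$. A given singleton competes with the unused characters at odds $1:\lambda_j$, and no other weight affects this race. Hence
\begin{equation}\label{line}
\frac{\E[S_j|\F_j]}{\E[D_j|\F_j]}=\lambda\Big(1-\frac jV\Big)
\end{equation}
for every rule. To fit this line, with sums over $1\le j<n$, put
\begin{equation}
M=\sum D_j,\quad \bar x=\frac{\sum jD_j}{M},\quad W=\sum(j-\bar x)^2D_j,
\end{equation}
and
\begin{equation}\label{est}
B=-\frac{\sum(j-\bar x)S_j}{W},\qquad
\hat\nu=\frac{B}{\bar xB+\sum S_j/M}.
\end{equation}
We set $\hat\nu=0$ if a denominator vanishes. Note that $M$ is the number of characters used at least twice. Its typical order will turn out to be
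\begin{equation}
m=\min(n,\,n^2/\lambda).
\end{equation}
Our first two results hold at finite size.

(i) \emph{For any rule, if $\lambda\ge1$ and $2\le n\le V/2$, then for all $z>0$
\begin{equation}\label{upper}
P\Big(|\hat\nu-\nu|>\frac{z}{n\sqrt m}\Big)\le\frac{C}{z^2}+\frac Cm .
\end{equation}
Moreover, $cm\le M\le Cm$ with probability at least $1-C/m$.}

(ii) \emph{Let two sources have the same $\lambda$, the same rule, and sizes $V,V'\ge2n$. The Kullback--Leibler divergence between their texts is at most $4n^3(\nu-\nu')^2$. If the rule is at most linear, then also}
\begin{equation}\label{lower}
\mathrm{KL}\le48\Lambda\,n^2m\,(\nu-\nu')^2 .
\end{equation}

Together they locate a threshold. Let $V\to\infty$ with $\lambda\ge1$ and $n\le V/2$, and set
\begin{equation}\label{nc}
n_c=\max\big\{V^{2/3},\,(\lambda V^2)^{1/4}\big\}.
\end{equation}
If $n/n_c\to\infty$, then $n\sqrt m/V\to\infty$ and $m\to\infty$, so $V\hat\nu\to1$ in probability for every rule. For the converse, let the rule be at most linear. The total variation distance obeys $d\le\sqrt{\mathrm{KL}/2}$ and $d\le1-e^{-\mathrm{KL}}/2$ \cite{Tsybakov}. So if $n/n_c$ stays bounded, no test tells $V$ from $2V$, or from infinity, with vanishing error, even when $\lambda$ and the rule are known. If $n/n_c\to0$, no test beats guessing in the limit. For the weights (\ref{lzz}), $n_c$ equals $V^{2/3}$ when $\varepsilon\le V^{-1/3}$, and it is of order $V^{3/4}$ when $\varepsilon$ is of order one or larger.

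The next two results give the constants. Let $n\to\infty$ with $n/V\to0$, and consider two regimes, named after the growth that they show in model (\ref{lzz}):
\begin{equation}\label{stages}
\begin{array}{lll}
\text{linear:}&\sqrt\lambda\ll n\ll\lambda,&\sigma^2=36\lambda/n^4,\\[2pt]
\text{logarithmic:}&1\ll\lambda\ll n,&\sigma^2=12/n^3.
\end{array}
\end{equation}
Suppose that, for $k\le K$ with $K$ fixed, all characters used exactly $k$ times have a weight $f_k$ that does not change along the text. Then they obey Eq.~(\ref{line}) with $\lambda/f_k$ in place of $\lambda$. This gives $K$ lines with the same zero. Let $\hat\nu_K$ be the average of the $K$ estimates (\ref{est}) formed from them. Computing it requires none of the $f_k$.

(iii) \emph{In the linear stage, for any rule, $(\hat\nu-\nu)/\sigma$ converges in law to $\mathcal N(0,1)$. In the logarithmic stage, if $f_1,\dots,f_K$ exist and lie in a fixed range $[1/\Lambda,\Lambda]$, then $(\hat\nu_K-\nu)/\sigma$ converges in law to $\mathcal N(0,1+1/K)$.}

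(iv) \emph{Take any rule in the logarithmic stage, or an at most linear rule in the linear stage. If $(\nu'-\nu)/\sigma\to u\in\mathbb R$, there is a source of size $V'$, with the same rule and a suitable $\lambda'$, whose text lies at total variation distance
\begin{equation}\label{tv}
d\le2\Phi(|u|/2)-1+o(1),
\end{equation}
where $\Phi$ is the standard normal distribution function. In the logarithmic stage, if the first source has the form (\ref{lzz}), the second may instead be taken of that form too (Hoppe's urn if $V'=\infty$).}

The bound (\ref{tv}) is the distance between $\mathcal N(0,1)$ and $\mathcal N(u,1)$. For $u\neq0$, no estimator can therefore be asymptotically normal around the true value at both sources with a common variance smaller than $\sigma^2$ by a fixed factor. Ignorance of the rule thus costs nothing in the linear stage. In the logarithmic stage it costs at most the factor $1+1/K$, with $K$ as large as the rule permits. Model (\ref{lzz}) permits every $K$. The constant 12 is that of a removal experiment with known effort \cite{Moran,Zippin}, in the limit of a small catch.

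We begin with the proof of (i). As usual for urns \cite{Athreya}, regard the weights as rates in continuous time. The $j$th interval lasts $X_j/\lambda_j$, where the $X_j$ are independent unit exponentials. Given $\F_j$ and $X_j$, the number $S_j$ is binomial with parameters $H_j$ and $e^{-X_j/\lambda_j}$. Writing $(x)_r=x(x-1)\cdots(x-r+1)$, we get
\begin{equation}\label{fact}
\E[(S_j)_r|\F_j]=\frac{\lambda_j}{\lambda_j+r}(H_j)_r .
\end{equation}
The cases $r=1,2$ show that
\begin{equation}
\xi_j=S_j-\lambda_jD_j=H_j-(1+\lambda_j)D_j
\end{equation}
is a martingale difference with
\begin{equation}\label{var}
\Var(\xi_j|\F_j)=\frac{\lambda_jH_j(H_j+\lambda_j+1)}{\lambda_j+2}.
\end{equation}
Inserting $S_j=\xi_j+\lambda_jD_j$ into Eq.~(\ref{est}) gives the exact error
\begin{equation}\label{error}
\hat\nu-\nu=-\frac{(1-\nu\bar x)U+\nu Y}{1+Y-\bar xU},
\end{equation}
where
\begin{equation}
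U=\frac{\sum(j-\bar x)\xi_j}{\lambda W},\qquad Y=\frac{\sum\xi_j}{\lambda M}.
\end{equation}

Put $b_j=\min(j,\lambda)$, so that $\sum b_j/\lambda$ is of order $m$. Note that $\lambda/2\le\lambda_j\le\lambda$. Since $(H_{j+1})_r=(S_j)_r+r(S_j)_{r-1}$, Eq.~(\ref{fact}) and induction on $j$ give $\E(S_j)_r\le\lambda^r$ for all $r$. Together with $H_j\le j$, this yields
\begin{equation}\label{mom}
\E H_j^r\le Cb_j^r\qquad(r\le4).
\end{equation}
In the other direction, $\E H_{j+1}\ge1+\frac{\lambda}{\lambda+2}\E H_j$ gives $\E H_j\ge cb_j$. With Eq.~(\ref{var}) we find
\begin{equation}\label{sizes}
c\frac{b_j}{\lambda}\le\E D_j\le C\frac{b_j}{\lambda},\qquad \E\xi_j^2\le C\lambda b_j .
\end{equation}
The recursion $H_{j+1}=1+(\lambda_jH_j+\xi_j)/(1+\lambda_j)$ implies $\Var H_{j+1}\le\Var H_j+Cb_j/\lambda$. Hence $\Var H_j\le Cm$ for $j\le n$.

We may assume that $m$, and so $n$, is large, since (i) is otherwise trivial. The sum of $D_j$ over $p\le j<q$ equals $q-p+H_p-H_q$, and so has variance at most $Cm$. By Eq.~(\ref{sizes}), its mean is of order $m$ for each of the ranges $j\le n/3$, $2n/3\le j<n$ and $j<n$. By Chebyshev's inequality, all three sums lie between $cm$ and $Cm$ except with probability $C/m$. This proves the claim on $M$. It also gives $W\ge cn^2m$, because $\bar x$ is at distance at least $n/6$ from one of the first two ranges.

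Now let
\begin{equation}
Z=\frac{|\sum\xi_j|+|\sum j\xi_j|/n}{\lambda\sqrt m}.
\end{equation}
Martingale differences are orthogonal, so $\E Z^2\le C$. On the event just described, $|Y|\le CZ/\sqrt m$ and $|U|\le CZ/(n\sqrt m)$. Outside a further event of probability $C/m$, we have $Z\le c\sqrt m$ with $c$ so small that the denominator in Eq.~(\ref{error}) exceeds $1/2$. As $\nu\le1/(2n)$, it follows that $|\hat\nu-\nu|\le CZ/(n\sqrt m)$. Chebyshev's inequality gives Eq.~(\ref{upper}).

We turn to (ii). After any history, the two sources differ only in the probability $p$ of a new character. Their log-odds differ by $\Delta_j=\ln(\lambda_j/\lambda_j')$, where $|\Delta_j|\le\min(\ln2,\,2n|\nu-\nu'|)$. The second derivative of the one-step divergence with respect to the log-odds is the Bernoulli variance, which stays below $2p(1-p)$ over this range. One step therefore contributes at most $\Delta_j^2p(1-p)$, and the chain rule gives
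\begin{equation}
\mathrm{KL}\le4n^2(\nu-\nu')^2\,\E\sum_{\rm steps}p(1-p).
\end{equation}
The expected sum of $p$ is the expected number of new characters, which is at most $n$. This proves the first bound.

If the rule is at most linear, then $1-p\le\beta=4\Lambda n/\lambda$ during the first $2n$ steps. These steps contribute at most $\beta n$ to the expected sum. The reading lasts longer only if they contain more than $n$ repetitions, which has probability at most $2\beta$ by Markov's inequality. The later steps thus contribute at most $2\beta n$. The expected sum is at most $\min(n,12\Lambda n^2/\lambda)\le12\Lambda m$, and Eq.~(\ref{lower}) follows.

For (iii) we need the number $H_j^{(k)}$ of characters used exactly $k$ times at the start of the $j$th interval. In the linear stage only $k=1$ matters, and $0\le j-H_j\le M$ with $\E M\le Cm=o(n)$. In the logarithmic stage we claim that, for each $k\le K$ and $\delta>0$,
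\begin{equation}\label{lln}
f_kH_j^{(k)}/\lambda\to1
\end{equation}
in probability, uniformly in $\delta n\le j<n$. We also claim that each moment of this ratio is bounded uniformly in $j<n$.

To see this, consider the character that entered $r\geq1$ intervals earlier. Its age lies between $\tau_r$ and $\tau_r/(1-\nu n)$, where $\tau_r=(X_{j-1}+\dots+X_{j-r})/\lambda$. Extend these points to a Poisson process $(\tau_r)_{r\ge1}$ of rate $\lambda$. The character has been used at most $k$ times exactly when its age is below $L_r$, an independent sum of exponentials of rates $f_1,\dots,f_k$. Hence $H_j^{(1)}+\dots+H_j^{(k)}$ is at most
\begin{equation}
1+\#\{r\ge1:\tau_r<L_r\}
\end{equation}
and at least
\begin{equation}
\#\{r\ge1:\tau_r<(1-\nu n)L_r\}-\#\{r\ge j:\tau_r<L_r\}.
\end{equation}
The two counts over $r\ge1$ are Poisson, with means $(1+o(1))\lambda\sum_{i\le k}1/f_i$. The last count has mean $\lambda\,\E(L-\tau_{j-1})^+$, where $L$ is an independent copy of $L_r$. This is $o(\lambda)$ because $j/\lambda\to\infty$. The upper bound controls the moments, and taking differences in $k$ proves Eq.~(\ref{lln}).

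Define $D_j^{(k)}$ and $\xi_j^{(k)}$ as before, with $\lambda_j/f_k$ in place of $\lambda_j$, and let $\zeta_j^{(k)}=f_k\xi_j^{(k)}/\lambda$. Equations (\ref{var}) and (\ref{error}) hold for each $k$ after this replacement. For $k\ne l$, the counts $D_j^{(k)}$ and $D_j^{(l)}$ are independent given $\F_j$ and $X_j$. Integrating over $X_j$ gives
\begin{equation}
\Cov(\xi_j^{(k)},\xi_j^{(l)}|\F_j)=\frac{H_j^{(k)}H_j^{(l)}}{1+(f_k+f_l)/\lambda_j}.
\end{equation}
By the preceding estimates on $H_j^{(k)}$, the following hold with errors whose absolute means sum over $j$ to $o(m)$. In the linear stage,
\begin{equation}
\E[D_j|\F_j]\simeq\frac j\lambda,\qquad\Var(\zeta_j^{(1)}|\F_j)\simeq\frac j\lambda .
\end{equation}
In the logarithmic stage,
\begin{equation}
\E[D_j^{(k)}|\F_j]\simeq1,\quad\Cov(\zeta_j^{(k)},\zeta_j^{(l)}|\F_j)\simeq1+\delta_{kl}.
\end{equation}
In the latter case, the intervals $j<\delta n$ contribute $O(\delta n)$ by the moment bound, and we let $\delta\to0$.

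A sum of the $D_j^{(k)}$ with bounded deterministic coefficients differs from the corresponding sum of conditional means by $O_P(\sqrt m)$. Let $x_0=2n/3$ in the linear stage and $x_0=n/2$ in the logarithmic stage. Since
\begin{equation}\label{int}
\int_0^1\!\big(x-\tfrac23\big)^2x\,dx=\tfrac1{36},\quad\int_0^1\!\big(x-\tfrac12\big)^2dx=\tfrac1{12},
\end{equation}
we obtain $\bar x=x_0+o_P(n)$ and $\sigma^2W\to1$ in probability for each $k$. Also $Y=O_P(m^{-1/2})$, and $n\sigma$ is of order $m^{-1/2}\to0$. As $\nu n\to0$, Eq.~(\ref{error}) for the $k$th line becomes
\begin{equation}\label{linear}
\frac{\hat\nu^{(k)}-\nu}{\sigma}=-\sigma\sum_j(j-x_0)\zeta_j^{(k)}+o_P(1).
\end{equation}
The predictable variance of this martingale tends to 1 in the linear stage. In the logarithmic stage, that of its average over $k$ tends to $K^{-2}\sum_{k,l}(1+\delta_{kl})=1+1/K$.

Finally, $1-e^{-x}\le x$ gives $\E[(D_j^{(k)})_r|\F_j]\le r!\,(f_kH_j^{(k)}/\lambda_j)^r$. With the moment bounds, this yields $\sum_j\E(\zeta_j^{(k)})^4\le Cm$. The fourth moments of the terms in Eq.~(\ref{linear}) therefore sum to $O(1/m)$. A martingale array whose predictable variance converges in probability to a constant, and which satisfies the conditional Lindeberg condition, is asymptotically normal with that variance \cite{Hall}. This proves (iii).

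To prove (iv), choose $\lambda'=\lambda e^{x_0(\nu'-\nu)}$. Then, uniformly in $j<n$,
\begin{equation}
\Delta_j=\ln(\lambda_j/\lambda_j')=(j-x_0)(\nu'-\nu)+o(n\sigma).
\end{equation}
In particular $\max_j|\Delta_j|\to0$. We use the standard fact that the distance tends to $2\Phi(|u|/2)-1$ whenever the log-likelihood ratio converges under the first law to $\mathcal N(-u^2/2,u^2)$.

In the logarithmic stage, reveal the durations of all intervals. Given these, the law of the text depends on the rule only, so $d$ is at most the distance between the two laws of the durations. Their log-likelihood ratio is
\begin{equation}
\sum_j\big[(1-e^{-\Delta_j})X_j-\Delta_j\big].
\end{equation}
The terms are independent and $\sum\Delta_j^2\to u^2$ by Eq.~(\ref{int}). Lindeberg's theorem gives the required limit.

In the linear stage, let $I$ indicate that a step brings a new character. The log-likelihood ratio of the text is
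\begin{equation}
\sum_{\rm steps}\Big[-\Delta_j(I-p)-\tfrac12\Delta_j^2p(1-p)\big(1+O(|\Delta_j|)\big)\Big].
\end{equation}
Here $\beta\to0$, so the argument for (ii) shows that the total number $R$ of repetitions is $o_P(n)$. In the $j$th interval there are between $j-R$ and $j$ singletons, and the other used characters weigh at most $2\Lambda R$ in total. Thus $p(1-p)=(j+o_P(n))/\lambda$ uniformly over the steps. Each interval accounts for one step, apart from $R$ extra steps in all. Consequently
\begin{equation}
\sum_{\rm steps}\Delta_j^2p(1-p)=\sum_j\Delta_j^2\,\frac j\lambda+o_P(1)\to u^2 .
\end{equation}
The increments are uniformly small, so the martingale limit theorem proves Eq.~(\ref{tv}).

It remains to keep the second source inside the family (\ref{lzz}) in the logarithmic stage. The source just constructed has parameters $\lambda',\nu'$ and weights $f_k=k-a(k-1)$, where $a=\lambda\nu\to0$. The family requires $a'=\lambda'\nu'$ in place of $a$. Let $\kappa=(a'-a)/(1-a')$, which is $O(\lambda\sigma)=o(1)$. Multiply all weights of the required source by $1+\kappa$, which leaves the law of its text unchanged. Each used character now weighs $f_k+\kappa$, and the unused ones weigh $(1+\kappa)\lambda_j'$.

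The divergence between two jump processes with rates $\rho$ and $\rho'$ is at most $\E\int\sum(\rho-\rho')^2/\rho'\,dt$, where the sum runs over the possible jumps. Here $f_k\ge1$, so the integrand is at most $C\kappa^2(n+\lambda)$. The expected duration is $\sum1/\lambda_j'\le Cn/\lambda$. The divergence is therefore $O(\lambda\sigma^2n^2)=O(\lambda/n)$, which tends to zero. The triangle inequality completes the proof of (iv).

\begin{table}
\caption{Resolution available in the four books of Ref.~\cite{Lu}. The length $t$ and the number $n$ of distinct characters are taken from there, and $\lambda$ is obtained from $n=\lambda\ln(1+t/\lambda)$. The last column is $1/\sigma=\sqrt{n^3/12}$.}
\label{books}
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Book & $t$ & $n$ & $\lambda$ & $1/\sigma$\\
\hline
Story of the Stone & 727601 & 4239 & 596 & $8.0\times10^4$\\
Battle Wizard & 1020336 & 4178 & 556 & $7.8\times10^4$\\
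Into the White Night & 420935 & 2182 & 301 & $2.9\times10^4$\\
Three Kingdoms & 157201 & 1139 & 166 & $1.1\times10^4$\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

Table~\ref{books} illustrates the limit formula with the totals reported in Ref.~\cite{Lu}. All four books have $n/\lambda$ near 7, which places them roughly in the logarithmic stage. The best relative error for $V$ is about $V$ divided by the last column. Within the model, \emph{The Story of the Stone} could fix a vocabulary of $2\times10^4$ characters to about 25\%. It would leave the full Chinese inventory of $9\times10^4$ less than one standard deviation away from an infinite one. These figures are evaluations of an asymptotic formula, and we have not applied the estimator to the books themselves.

The results have three limits. First, Eq.~(\ref{line}) needs equal and constant weights among unused characters and among singletons. Differences in intrinsic frequency, or memory effects \cite{Zanette} acting on singletons, violate this, and the result of Mao and Lindsay \cite{Mao} indicates that some such assumption is unavoidable. Second, when $n$ is comparable to $\lambda$ or to $V$, we have determined only the order of the optimal error, and only for $n\le V/2$. Third, except for the last statement of (iv), our lower bounds let $V$ vary separately from $\lambda$ and the rule. A trusted link between them can help in the linear stage. For example, if all characters are known to be equally likely, then $\lambda=V$, and repetitions reveal $V$ as soon as $n\gg\sqrt V$.

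Within these limits, the two ingredients of Ref.~\cite{Lu} can be separated. The growth curve mixes the depletion of the vocabulary with the reinforcement of frequent characters, while the race between first and second uses is unaffected by that reinforcement. The race also gives a test of the model itself, since the $K$ fitted lines must be straight and must meet the axis at one point. The same measurement applies to other systems that select from a fixed stock with equal initial weights and unknown reinforcement, provided that the order of the selections has been recorded.

\end{document}
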